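# The Measurement Cost of Convex Lifting in Compressive Affine Phase Retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** Affine phase retrieval asks for a vector $x\in\mathbb R^n$ given $m$ numbers $(a_i^Tx+b_i)^2$. The convex CAPReaL model of Li, Chen and Sun treats $x$ and $xx^T$ as unrelated unknowns of a semidefinite program. We ask how small $m$ can be, over all choices of $a_i$ and $b_i$, if this program is to return $(x,xx^T)$ for every real $s$-sparse $x$, with one finite data penalty serving each bounded set of signals.

For $s=n$ the answer lies between $3n-O(\log n)$ and $3n$ for all positive balance parameters, although $2n$ measurements determine the signal. For general $s$ the answer lies between $r$ and $2r+4s$, where $r$ is the optimal number of measurements for a corresponding linear problem. For the model with the added constraint $X\succeq xx^T$, and for the usual trace-plus-$\ell_1$ program without a reference, it lies between $r$ and $r+4s+2$. Thus, when $2\le s=o(n)$, these two programs need asymptotically no more phaseless measurements than the linear problem needs linear ones.

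## 1. Introduction

We study the recovery of an $s$-sparse vector $x_o\in\mathbb R^n$ from the numbers
$$(a_i^Tx_o+b_i)^2,\qquad 1\le i\le m. \tag{1.1}$$
We call the pair $A=[a_1,\dots,a_m]^T$, $b=(b_1,\dots,b_m)^T$ a *design*. Gao, Sun, Wang and Xu [6] showed that the smallest design for which (1.1) determines the signal has $m=2n$ when $s=n$, and $m=2s+1$ when $s<n$.

Lifting [3] makes the problem linear. Put
$$\mathcal A(X)=(a_i^TXa_i)_{i\le m},\qquad Bx=(2b_ia_i^Tx)_{i\le m},\qquad \mathcal M(x,X)=\mathcal A(X)+Bx .$$
Knowing (1.1) amounts to knowing $c=\mathcal M(x_o,x_ox_o^T)$. For balance parameters $\tau,\lambda>0$, let
$$f(X)=\operatorname{tr}X+\tau\|X\|_1,\qquad \theta(x,X)=f(X)+\lambda\|x\|_1 .$$
Li, Chen and Sun [11] drop the relation $X=xx^T$ and apply their inertial proximal ADMM to the convex CAPReaL model
$$\min_{x\in\mathbb R^n,\ X\succeq0}\theta(x,X)\quad\text{subject to}\quad \mathcal M(x,X)=c, \tag{1.2}$$
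and to its penalized form, the convex $1$-CAPReaL model
$$\min_{x\in\mathbb R^n,\ X\succeq0}\ \theta(x,X)+\rho\|\mathcal M(x,X)-c\|_1 . \tag{D}$$
They prove that the iteration converges. Their evidence that the limit is $(x_o,x_ox_o^T)$ is numerical.

We call (D) the *decoupled* model. We compare it with the *coupled* model
$$\min_{X\succeq xx^T}\ \theta(x,X)+\rho\|\mathcal M(x,X)-c\|_1, \tag{C}$$
and with the penalized form of the *homogeneous* model of [12, 15], in which $b=0$:
$$\min_{X\succeq0}\ f(X)+\rho\|\mathcal A(X)-c\|_1 . \tag{H}$$

Earlier measurement bounds for such programs concern mainly random designs. For Gaussian $a_i$ and signals with $s$ entries of equal modulus, the homogeneous model needs $\min\{s^2,n\}$ measurements up to logarithmic factors [12, 16]. Freezing $x=x_o$ shows that (1.2) inherits this barrier.

The order $s\log(en/s)$ has been reached by changing the decoder. Iwen, Viswanathan and Wang [9] and Bahmani and Romberg [1] take the $a_i$ from a low-dimensional subspace and solve two programs in succession, at a constant factor more measurements than linear compressive sensing. McRae, Romberg and Davenport [14] use an atomic norm for which no efficient algorithm is known. Huang, Sun and Xu [8] minimize $\|x\|_1$ under the nonconvex affine phaseless constraints.

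In this paper we keep the programs and optimize over all designs. A design is *tight* for a model if the true lifted signal is always the unique minimizer, with one finite $\rho$ serving each bounded set of $s$-sparse signals (Definition 2.1). Let $m_D(n,s)$, $m_C(n,s)$ and $m_H(n,s)$ be the least sizes of tight designs.

### 1.1. Contributions

The first contribution is the price of decoupling. For all $\tau,\lambda>0$,
$$3n-O(\log n)\le m_D(n,n)\le 3n,\qquad\text{whereas}\qquad m_C(n,n)=2n .$$
So no choice of measurement vectors, reference or parameters brings (D) near the injectivity threshold $2n$. For the equality-constrained model (1.2), the same $3n$ measurements suffice, and the lower bound holds for Lebesgue almost every design.

The second contribution concerns sparse signals. Let $r$ be the least number of linear measurements for which every $s$-sparse vector minimizes $\|v\|_2^2+\tau\|v\|_1^2$ among the vectors $v$ with the same measurements. For $\tau$ large, depending on $n$ and $s$, this is the optimal number for basis pursuit. We prove
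$$r\le m_H\le r+4s-3,\qquad r\le m_C\le r+4s+2,\qquad r\le m_D\le 2r+4s-3 .$$
The first two estimates are asymptotically exact when $2\le s=o(n)$. All three numbers have order $s\log(en/s)$ when $s\ge2$ and $\tau\ge s^{-1/2}$, so the $s^2$ barrier can be removed without changing the programs. In contrast, no design works with fewer than $\frac12\min\{n,\tau^{-2}\}$ measurements. For sparse signals we do not, in general, determine where $m_D/r$ lies between $1$ and $2+o(1)$.

The third contribution is that the sparse upper bounds do not depend on exponential precision. If $4s$ is replaced by $O(s)$ and $r$ is computed at any fixed $\tau'<\tau$, then the error under noise is linear, with a constant polynomial in $n$.

We are not aware of earlier bounds on these optimal numbers of comparable precision.

### 1.2. Organization

Section 2 defines tight designs and estimates $r$. Section 3 states and proves the main theorem. Section 4 treats noisy data.

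### 1.3. Notation

All vectors and matrices are real. The set of vectors with at most $s$ nonzero entries is $\Sigma_s$, and $h_S$ is the restriction of $h$ to an index set $S$. The norm $\|X\|_1$ is entrywise, $\|X\|_F$ is the Frobenius norm, and $\langle G,X\rangle=\operatorname{tr}(GX)$. For a subspace $R\subset\mathbb R^n$, the rows of $\Psi$ form an orthonormal basis of $R$. We write $\pi_d(t)=(1,t,\dots,t^{d-1})^T$ and
$$\mathcal C_d=\{Z-zz^T:\ Z\succeq0,\ z\in\mathbb R^d\}.$$
The set $\mathcal C_d$ consists of the symmetric matrices with at most one negative eigenvalue, so it is a closed cone.

## 2. Tight Designs and Null Space Properties

In this section we fix the notion of recovery and study the linear problem that serves as a benchmark.

### 2.1. Tight designs

**Definition 2.1.** A design is *$s$-tight* for (D), or for (C), if for every $T>0$ there is a finite $\rho>0$ with the following property. For every $x_o\in\Sigma_s$ with $\|x_o\|_2\le T$, the pair $(x_o,x_ox_o^T)$ is the unique minimizer for the data $c=\mathcal M(x_o,x_ox_o^T)$. Tightness for (H) is defined in the same way, with minimizer $x_ox_o^T$.

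Given a signal $x_o$ and a competitor $(x,X)$, we always write
$$h=x-x_o,\qquad H=X-x_ox_o^T,\qquad \eta=\|\mathcal M(h,H)\|_1,$$
$$\Delta=\theta(x,X)-\theta(x_o,x_ox_o^T)+\rho\eta .$$
For (H), the terms containing $x$ or $h$ are omitted. Tightness says that $\Delta>0$ unless $(h,H)=0$.

**Remark 2.2.** If a design is $s$-tight for (D), then (1.2) has the unique solution $(x_o,x_ox_o^T)$ for every $x_o\in\Sigma_s$. The converse holds if the Lagrange multipliers of (1.2) can be chosen bounded on bounded sets of signals.

We ask for both components because the algorithm of [11] stops when its matrix variable is close to $xx^T$, and then averages estimates taken from the vector and matrix variables. The component $x$ alone can be read off linearly from the $2n$ numbers $(x_j\pm1)^2$.

### 2.2. The linear benchmark

Call a subspace $R\subset\mathbb R^n$ *$s$-good* if $\|h_S\|_1<\|h_{S^c}\|_1$ for all nonzero $h\in R^\perp$ and all $|S|\le s$. This is the null space property of basis pursuit [5, Chapter 4]. Call $R$ *$(s,\tau)$-good* if
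$$\|h_S\|_1+\tau^{-1}\|h_S\|_\infty\le\|h_{S^c}\|_1\qquad\text{for all } h\in R^\perp,\ |S|\le s. \tag{2.1}$$
Let $r_0=r_0(n,s)$ and $r=r(n,s,\tau)$ be the least dimensions of such subspaces.

Both properties pass to larger subspaces, and the second implies the first. By compactness, an $s$-good subspace has a constant $\gamma<1$ with
$$\|h_S\|_1\le\gamma\|h_{S^c}\|_1\qquad\text{for all } h\in R^\perp,\ |S|\le s. \tag{2.2}$$
Hence $s\le r_0\le r\le n$, and $r=r_0$ for all sufficiently large $\tau$.

**Proposition 2.3.** *Let $\varphi(v)=\|v\|_2^2+\tau\|v\|_1^2$ and $\Gamma=1+\tau n$.*

*(i) $R$ is $(s,\tau)$-good if and only if every $x_o\in\Sigma_s$ minimizes $\varphi$ on $x_o+R^\perp$.*

*(ii) In that case, each $x_o\in\Sigma_s$ has a subgradient $\zeta\in\partial\|x_o\|_1$ such that $G=I+\tau\zeta\zeta^T$ satisfies*
$$I\preceq G\preceq\Gamma I,\qquad Gx_o\in R, \tag{2.3}$$
*and $f(X)-f(x_ox_o^T)\ge\langle G,H\rangle$ for all symmetric $X$.*

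*(iii) If (2.2) holds, $|S|\le s$ and $\sigma\in[-1,1]^S$, then there is $\xi\in R$ with $\xi_S=\sigma$ and $\|\xi_{S^c}\|_\infty\le\gamma$.*

*Proof.* Let $S$ be the support of $x_o$. Half the directional derivative of $\varphi$ at $x_o$ along $h$ equals
$$\langle x_o,h\rangle+\tau\|x_o\|_1\big(\langle\operatorname{sgn}x_o,h\rangle+\|h_{S^c}\|_1\big).$$
This is nonnegative under (2.1). Conversely, given $h$ and a nonempty $S$, take $x_o$ with support $S$, with $\|x_o\|_1=1$ and with $x_{o,j}h_j\le0$ for all $j$. Letting its mass concentrate at a largest entry of $|h_S|$ gives (2.1). This proves (i).

The optimality condition in (i) gives $\zeta\in\partial\|x_o\|_1$ with $x_o+\tau\|x_o\|_1\zeta\in R$. This vector is $Gx_o$. Since $\|\zeta\|_\infty\le1$, we have $G\preceq\Gamma I$ and $f(X)\ge\langle G,X\rangle$, with equality at $x_ox_o^T$. This proves (ii).

By (2.2), the functional $h_{S^c}\mapsto-\langle\sigma,h_S\rangle$, $h\in R^\perp$, is well defined and has norm at most $\gamma$ with respect to $\|\cdot\|_1$. Let $\xi_{S^c}$ represent a Hahn–Banach extension, and put $\xi_S=\sigma$. Then $\xi\perp R^\perp$, which proves (iii). ∎

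Taking $S=\operatorname{supp}x_o$ and $\sigma=\operatorname{sgn}x_o$ in (iii), we get $\xi\in R$ with $\|\xi\|_\infty\le 1$ and
$$\|x\|_1-\|x_o\|_1\ge\xi^Th+(1-\gamma)\|h_{S^c}\|_1 . \tag{2.4}$$
By (2.2) and (2.4), $x_o$ is the unique minimizer of $\|\cdot\|_1$ on $x_o+R^\perp$.

**Proposition 2.4.** *Let $k=\min\{n,s+\tau^{-2}\}$. There are absolute constants $c_0,C_0>0$ such that*
$$\tfrac12\min\{n,\tau^{-2}\}\le r\le C_0k\log(en/k),\qquad r_0\le C_0s\log(en/s),$$
*and $r\ge r_0\ge c_0s\log(en/s)$ when $s\ge2$.*

*Proof.* By the Kashin–Garnaev–Gluskin theorem [5, Chapter 10], for each $d<n$ there is a subspace of codimension at most $d$ on which
$$\|h\|_2\le C\sqrt{\log(en/d)/d}\,\|h\|_1 .$$
Condition (2.1) follows from $(2\sqrt s+\tau^{-1})\|h\|_2\le\|h\|_1$. It therefore holds when $d$ is a large constant times $k\log(en/k)$; if this $d$ is at least $n$, take $R=\mathbb R^n$. Letting $\tau\to\infty$ gives the upper bound on $r_0$.

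If basis pursuit recovers all $2l$-sparse vectors from $d$ linear measurements, then $d\ge l\log(n/4l)/\log9$ [5, Theorem 10.11]. With $l=\lfloor s/2\rfloor$ and $r_0\ge s$, this gives the last assertion.

Finally, apply Proposition 2.3(ii) to each coordinate vector $e_j$. The resulting vectors $(e_j+\tau\zeta_j)/(1+\tau)\in R$ are the columns of a matrix $M$ with unit diagonal and off-diagonal entries of modulus at most $\tau$. The standard trace bound gives
$$r\ge\operatorname{rank}M\ge\frac{(\operatorname{tr}M)^2}{\|M\|_F^2}\ge \frac n{1+n\tau^2}.\qquad∎$$

## 3. Minimal Numbers of Measurements

Let $\mu(d)$ be the least number of real quadratic forms whose values determine every vector of $\mathbb R^d$ up to sign. Using non-embedding theorems for projective spaces, Wang and Xu [17, Section 5] proved that
$$2d-O(\log d)\le\mu(d)\le2d-1,\qquad \mu(d)=2d-1\ \text{ if } d=2^l+1,\ l\ge1. \tag{3.1}$$
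Our main result is the following.

**Theorem 3.1.** *Let $1\le s\le n$ and $\tau,\lambda>0$. Then:*

*(i)* $\ \max\{r,\ s+\mu(s)\}\le m_D(n,s)\le\min\{3r,\ \ 2r+4s-3,\ \ r+2r_0+4s-3\}$;

*(ii)* $\ r\le m_C(n,s)\le\min\{2n,\ r+4s+2\}$;

*(iii)* $\ r\le m_H(n,s)\le r+4s-3$.

Combine the theorem with (3.1), Proposition 2.4 and the injectivity bound $2n$ of [6]. Since $r=n$ when $s=n$, we obtain the following consequences.

**Corollary 3.2.** *Let $\tau,\lambda>0$.*

*(i) $3n-O(\log n)\le m_D(n,n)\le3n$ and $m_C(n,n)=2n$. If $n=2^l+1$ with $l\geq1$, then $m_D(n,n)\in\{3n-1,3n\}$.*

*(ii) If $s\ge2$ and $\tau\ge s^{-1/2}$, then $m_D$, $m_C$ and $m_H$ lie between absolute constant multiples of $s\log(en/s)$.*

*(iii) If $s\ge2$ and $n/s\to\infty$, then $m_C/r\to1$, $m_H/r\to1$ and $\limsup m_D/r\le2$, uniformly in $\tau$ and $\lambda$. If also $\tau^2s\log(en/s)\to0$, then $m_D/r\to1$.*

We prove the lower bounds in Section 3.1 and the upper bounds $3r$ and $2n$ in Section 3.2. Section 3.3 contains the main construction for sparse signals, and Section 3.4 completes the proof.

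### 3.1. Lower bounds

*Proof that $m_D,m_C,m_H\ge r$.* Let the design be tight, and let $x_o\in\Sigma_s$ and $h\in\ker A$. The lifts of $tx_o$ and $t(x_o+h)$ are admissible in each model and give the same data. Comparing their objective values, dividing by $t^2$ and letting $t\to\infty$ gives $\varphi(x_o)\le\varphi(x_o+h)$. By Proposition 2.3(i), the row space of $A$ is $(s,\tau)$-good. Hence $m\ge r$. ∎

The second lower bound rests on a symmetry. The signals $u$ and $-u$ have the same lifted matrix, while the $\ell_1$ norm has opposite subgradients at these two points.

**Proposition 3.3.** *Let $(A,b)$ be $n$-tight for (D). If $u,v,h\in\mathbb R^n$ satisfy*
$$\mathcal A(vv^T-uu^T)+Bh=0, \tag{3.2}$$
*then $h=0$ and $v=\pm u$.*

*Proof.* Replacing $(u,v,h)$ by $(v,u,-h)$ if necessary, and then $u$ by $-u$ if necessary, we may assume
$$f(vv^T)\le f(uu^T),\qquad\langle\operatorname{sgn}u,h\rangle\le0. \tag{3.3}$$
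Let $J=\{j:u_j=0\}$.

*Step 1: $h_J=0$.* Choose $\sigma\in\{\pm1\}^n$ equal to $\operatorname{sgn}u$ off $J$, with $\sigma_jh_j\le0$ on $J$. Then $\langle\sigma,h\rangle\le-\|h_J\|_1$.

For $0<\epsilon\le1$, the signal $u_\epsilon=u+\epsilon\sigma$ has sign vector $\sigma$, and one $\rho$ serves all these signals. For small $t>0$, test the optimality of its lift against
$$x=u_\epsilon+th,\qquad X=(1-t)u_\epsilon u_\epsilon^T+tvv^T .$$
Using the convexity of $f$ and (3.2), and dividing by $t$, we get
$$0\le f(vv^T)-f(u_\epsilon u_\epsilon^T)+\lambda\langle\sigma,h\rangle+\rho\|\mathcal A(uu^T-u_\epsilon u_\epsilon^T)\|_1 .$$
Letting $\epsilon\to0$ and using (3.3) gives $0\le-\lambda\|h_J\|_1$.

*Step 2.* Since $h_J=0$, (3.3) gives $\|u+th\|_1\le\|u\|_1$ for small $t>0$. Thus $(u+th,\ (1-t)uu^T+tvv^T)$ has the same data as $(u,uu^T)$ and no larger objective value. Uniqueness forces $h=0$ and $vv^T=uu^T$. ∎

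*Proof that $m_D\ge s+\mu(s)$.* The first $s$ columns of an $s$-tight design form a tight design for all of $\mathbb R^s$. So we may assume $s=n$.

Proposition 3.3 with $u=v=0$ shows that $B$ has rank $n$. Let $N$ be an $(m-n)\times m$ matrix whose kernel is the range of $B$. By the same proposition, the $m-n$ quadratic forms $u\mapsto N\mathcal A(uu^T)$ determine $u$ up to sign. Hence $m-n\ge\mu(n)$. ∎

The finite penalty was used only in Step 1. For almost every design that step can be avoided.

**Proposition 3.4.** *Let $m<s+\mu(s)$. For Lebesgue almost every design of size $m$ and all $\tau,\lambda>0$, there is $x_o\in\Sigma_s$ such that $(x_o,x_ox_o^T)$ is not the unique solution of (1.2).*

*Proof.* Again assume $s=n$. If $m<2n$, then (1.1) is not injective [6], so let $m\ge2n$. Let $\Omega$ be the set of designs in which all $b_i\ne0$, any $n$ rows of $A$ are independent, and any $n+1$ rows of $[A,b]$ are independent. It is open and has full measure.

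With $p=v-u$ and $q=v+u$, equation (3.2) reads
$$F_i:=(a_i^Tp)(a_i^Tq)+2b_ia_i^Th=0,\qquad1\le i\le m .$$
For a design in $\Omega$, the matrix $B$ has rank $n$ and $m-n<\mu(n)$. Hence there is a solution with $p\ne0$ and $q\ne0$.

We claim that at every such solution, the gradient of each $F_i$ in $(a_i,b_i)$ is nonzero. Otherwise $a_i^Th=0$, so by symmetry we may assume $a_i^Tp=0$, and then $(a_i^Tq)p+2b_ih=0$. Thus $h=\kappa p$ for a scalar $\kappa$, and
$$(a_l^Tp)(a_l^Tq+2\kappa b_l)=0\qquad\text{for all } l .$$
The two factors vanish for at most $n-1$ and $n$ indices respectively. This contradicts $m\ge2n$.

So $0$ is a regular value of $F$ on $\Omega\times(\mathbb R^n\setminus\{0\})^2\times\mathbb R^n$. It is also a regular value of the restriction of $F$ to each hyperplane $p_j=\pm q_j$. By the parametric transversality theorem [7, Chapter 2], for almost every design the solutions form a manifold of dimension $3n-m$, and those in each hyperplane form a submanifold of smaller dimension.

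The solution manifold is nonempty, so some solution lies in none of these hyperplanes. For it, both $u$ and $v$ have full support. After the normalization (3.3), Step 2 above shows that $(u,uu^T)$ is not the unique solution of (1.2). ∎

We do not know whether the exceptional null set in Proposition 3.4 can be removed.

### 3.2. A design with three measurements per dimension

Following Chen et al. [4] and Kech [10], we look for measurements whose kernel avoids matrices with at most one negative eigenvalue. Kech also uses Vandermonde-type vectors for this purpose. The identity in the next proof is the one behind the classical convexity inequality for gradients [13, Theorem 7.8].

**Proposition 3.5.** *Let $H\in\mathcal C_d$, and suppose that $\pi_d(t)^TH\pi_d(t)$ vanishes at $2d-1$ distinct points. Then it vanishes identically, and $D(t)=\pi_d'(t)^TH\pi_d'(t)$ is nonnegative on $\mathbb R$. If $D$ vanishes at $d-1$ distinct real points, then $H=0$.*

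*Proof.* Write $H=\sum_lq_lq_l^T-pp^T$, and identify each vector $p$ with the polynomial $p^T\pi_d(t)$. The polynomial $\sum_lq_l^2-p^2$ has degree at most $2d-2$, so it is zero. If $p=0$, then $H=0$.

Otherwise, differentiation gives $\sum_lq_lq_l'=pp'$, and therefore
$$\sum_l(pq_l'-p'q_l)^2=p^2\Big(\sum_lq_l'^2-p'^2\Big)=p^2D .$$
Thus $D\ge0$. Its real zeros are multiple and its degree is less than $2d-2$, so $d-1$ real zeros force $D=0$. Then $q_l=\kappa_lp$ with constants satisfying $\sum_l\kappa_l^2=1$, and $H=0$. ∎

The next design uses its last $d+1$ measurements for two purposes. They determine the vector variable, and their one linear dependence forces the matrix variable to have the correct value.

**Theorem 3.6.** *Consider the design of size $3d$ in $\mathbb R^d$ given by the pairs*
$$\big(\pi_d(j),\,0\big),\quad0\le j\le2d-2,\qquad\text{and}\qquad\big(\pi_d(j)+\pi_d'(j),\,(-1)^j\big),\quad0\le j\le d .$$
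*There is a constant $C_d$ such that*
$$\|h\|_2+\|H\|_F\le C_d\|\mathcal M(h,H)\|_1\qquad\text{for all } h\in\mathbb R^d,\ H\in\mathcal C_d .$$

*Proof.* The cone $\mathbb R^d\times\mathcal C_d$ is closed. By compactness, it suffices to show that $\mathcal M(h,H)=0$ implies $(h,H)=0$.

The first group of measurements gives $\pi_d^TH\pi_d\equiv0$, and hence $\pi_d^TH\pi_d'\equiv0$. Let $P=h^T\pi_d$ and $Q=P+P'$. The second group then gives
$$D(j)+2(-1)^jQ(j)=0,\qquad0\le j\le d .$$
Since $\deg Q<d$, we have $\sum_j\binom dj(-1)^jQ(j)=0$. Therefore $\sum_j\binom djD(j)=0$.

By Proposition 3.5, all $D(j)$ vanish and $H=0$. Then $Q$ has $d+1$ zeros, so $Q=0$. Comparing leading coefficients gives $P=0$. ∎

*Proof that $m_D\le3r$.* Let $R$ be $(s,\tau)$-good of dimension $r$. Take the design of Theorem 3.6 with $d=r$, and replace each vector $a$ by $\Psi^Ta$. Since $\Psi H\Psi^T\in\mathcal C_r$,
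$$\|\Psi h\|_2+\|\Psi H\Psi^T\|_F\le C_r\eta .$$

The case $x_o=0$ is trivial. For $x_o\ne0$, take $G$ from Proposition 2.3(ii) and $\xi$ from (2.4). Put
$$g=Gx_o\in R,\qquad \nu=x_o^TGx_o,\qquad G'=G-gg^T/\nu .$$
By the Cauchy–Schwarz inequality, $G'\succeq0$ and $\ker G'=\mathbb Rx_o$. Also $\|g\|_2^2\le\Gamma\nu$. Hence
$$\Delta\ge\langle G',X\rangle+g^THg/\nu+\lambda\xi^Th+\rho\eta\ \ge\ \langle G',X\rangle+\big(\rho-(\Gamma+\lambda\sqrt n)C_r\big)\eta .$$

Let $\rho>(\Gamma+\lambda\sqrt n)C_r$ and suppose $\Delta\le0$. Then $\eta=0$ and $X=tx_ox_o^T$ for some $t$. From $0=g^THg=(t-1)\nu^2$ we get $H=0$. Now $h\in R^\perp$ and $\|x\|_1\le\|x_o\|_1$, so $h=0$. ∎

*Proof that $m_C\le2n$.* Use the pairs $(e_j,\pm1)$. Then $\sum_j(|H_{jj}|+|h_j|)\le\eta$. In model (C), the matrix
$$H-x_oh^T-hx_o^T=X-xx^T+hh^T$$
is positive semidefinite. For $\|x_o\|_2\le T$ its trace is at most $(1+2T)\eta$, so $\|H\|_F\le(1+4T)\eta$. Since $\theta$ is Lipschitz, a large $\rho$ gives $\Delta>0$ unless $(h,H)=0$. ∎

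### 3.3. Anchored designs

To spend only one measurement per dimension of $R$, we borrow the principle of holography: a weak beam added to a strong known beam is measured almost linearly. Here the strong beam is a short sketch $Ux_o$ of the signal itself. Sparsity lets us choose a sketch of length $O(s)$ that vanishes for no nonzero signal. The trace term in the objective absorbs the quadratic contribution of the weak beam.

**Definition 3.7.** An *anchor system* for $(n,s,d)$ with constant $L\ge1$ consists of a matrix $U\in\mathbb R^{k\times n}$, vectors $\omega_j\in\mathbb R^k$ for $j\le m_1$, and pairs $(\alpha_i,\chi_i)\in\mathbb R^k\times\mathbb R^d$ for $i\le m_2$. The operator norm of $U$ and the Euclidean norms of all these vectors are at most $L$, and:

- (A1) $\|Ux\|_2\ge\|x\|_2/L$ for all $x\in\Sigma_s$;
- (A2) $\|Z\|_F\le L\sum_j|\omega_j^TZ\omega_j|$ for all $Z\in\mathcal C_k$;
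- (A3) for all $z\in\mathbb R^k$ and $y\in\mathbb R^d$, some $i$ has both $|\alpha_i^Tz|\ge\|z\|_2/L$ and $|\chi_i^Ty|\ge\|y\|_2/L$.

Its *size* is $m_1+m_2$.

**Proposition 3.8.** *There is an anchor system for $(n,s,d)$ of size $d+4s-3$.*

*Proof.* Take $k=s$ and $U=[\pi_s(1),\dots,\pi_s(n)]$. Any $s$ columns of $U$ are independent.

For the $\omega_j$, take $\pi_s(1),\dots,\pi_s(2s-1)$ and $\pi_s'(1),\dots,\pi_s'(s-1)$. By Proposition 3.5, the sum in (A2) is positive on $\mathcal C_s\setminus\{0\}$.

Take $(\alpha_i,\chi_i)=(\pi_s(i),\pi_d(i))$ for $1\le i\le d+s-1$. For nonzero $z$ and $y$, the polynomial $(z^T\pi_s)(y^T\pi_d)$ has at most $d+s-2$ zeros.

Compactness now gives a finite $L$ in all three conditions. ∎

**Theorem 3.9.** *Let $R\subset\mathbb R^n$ have dimension $d$, let $\Gamma\ge1$, and take an anchor system for $(n,s,d)$ with constant $L$. Put*
$$\epsilon=(8\Gamma L^5)^{-1},\qquad \rho_0=120\,\Gamma^2L^{11}.$$
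*Let $\mathcal A$ be defined by the vectors*
$$U^T\omega_j\quad(j\le m_1),\qquad a_i=U^T\alpha_i+\epsilon\Psi^T\chi_i\quad(i\le m_2).$$
*Then, for all $x_o\in\Sigma_s$, all symmetric $G$ satisfying (2.3), and all $X\succeq0$,*
$$E:=\langle G,H\rangle+\rho_0\|\mathcal A(H)\|_1\ \ge\ \tfrac13\|\Psi H\Psi^T\|_F ,$$
*and $E>0$ unless $H=0$.*

*Proof.* If $x_o=0$, then $E\ge\operatorname{tr}X$ and both claims follow. Otherwise we may assume $\|x_o\|_2=1$ by homogeneity. Write $\eta=\|\mathcal A(H)\|_1$.

*Step 1: a decomposition adapted to the sketch.* Put
$$z=Ux_o,\qquad \ell=U^Tz/\|z\|_2^2,\qquad\Pi=I-x_o\ell^T .$$
Then $\|z\|_2\ge1/L$, $\ell^Tx_o=1$ and $\ker\Pi=\mathbb Rx_o$. Define
$$W=\Pi H\Pi^T=\Pi X\Pi^T\succeq0,\qquad w=\operatorname{tr}W,\qquad v=H\ell-\tfrac12(\ell^TH\ell)x_o .$$
Expanding $\Pi H\Pi^T$ gives
$$H=W+x_ov^T+vx_o^T. \tag{3.4}$$

Let $Z=UHU^T\in\mathcal C_k$. By (A2), $\|Z\|_F\le L\eta$. Moreover,
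$$U\Pi=\Big(I-\frac{zz^T}{\|z\|_2^2}\Big)U,\qquad Uv=\frac{Zz}{\|z\|_2^2}-\frac{z^TZz}{2\|z\|_2^4}\,z .$$
Consequently
$$\|UWU^T\|_F\le L\eta,\qquad\|Uv\|_2\le2L^2\eta. \tag{3.5}$$

*Step 2: control of $\Psi v$.* Choose $i$ by (A3) for $z$ and $y=\Psi v$. Then
$$|a_i^Tx_o|\ge L^{-2}-\epsilon L\ge\tfrac12L^{-2}.$$
Since $W\succeq0$, (3.5) gives
$$0\le a_i^TWa_i\le2L^3\eta+2\epsilon^2L^2w .$$
By (3.4), $2(a_i^Tx_o)(a_i^Tv)=a_i^THa_i-a_i^TWa_i$. Hence $|a_i^Tv|\le3L^5\eta+2\epsilon^2L^4w$, and
$$\frac\epsilon L\|\Psi v\|_2\le\epsilon|\chi_i^T\Psi v|\le|a_i^Tv|+|\alpha_i^TUv|\le5L^5\eta+2\epsilon^2L^4w .$$
With our choice of $\epsilon$, this reads
$$\|\Psi v\|_2\le40\,\Gamma L^{11}\eta+\frac w{4\Gamma}. \tag{3.6}$$

*Step 3: conclusion.* The vector $Gx_o$ lies in $R$ and has norm at most $\Gamma$, and $G\succeq I$. So (3.4) gives $\langle G,H\rangle\ge w-2\Gamma\|\Psi v\|_2$. Using (3.6) twice,
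$$E\ \ge\ \frac w2+40\,\Gamma^2L^{11}\eta\ \ge\ \frac13\big(w+2\|\Psi v\|_2\big)\ \ge\ \frac13\|\Psi H\Psi^T\|_F .$$

If $E=0$, then $w=\eta=0$. From $\Pi X\Pi^T=0$ and $X\succeq0$, the range of $X$ lies in $\mathbb Rx_o$. Thus $H=tx_ox_o^T$ for some $t$, and $0=Z=tzz^T$ gives $H=0$. ∎

### 3.4. Proof of the remaining upper bounds in Theorem 3.1

Let $R_0\subset R$ be subspaces, with $R_0$ $s$-good and $R$ $(s,\tau)$-good. For $x_o\in\Sigma_s$, take $G$ from Proposition 2.3(ii) and $\xi\in R_0$ from (2.4). Put
$$\Lambda=\langle G,H\rangle+\lambda\xi^Th ,$$
omitting the last term for (H). Then $\Delta\ge\Lambda+\rho\eta$. We use the anchor systems of Proposition 3.8, and take $\rho=\rho_0$ from Theorem 3.9.

*The homogeneous model.* Take $R_0=R$ of dimension $r$. Theorem 3.9 gives a design of size $r+4s-3$ with
$$\Lambda+\rho\eta=E\ge\tfrac13\|\Psi H\Psi^T\|_F, \tag{3.7}$$
and $E>0$ unless $H=0$. This proves (iii).

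*The coupled model.* Take $R_0=R$ of dimension $r$, and set
$$\tilde x_o=\begin{pmatrix}x_o\\1\end{pmatrix},\quad \tilde X=\begin{pmatrix}X&x\\x^T&1\end{pmatrix},\quad \tilde H=\begin{pmatrix}H&h\\h^T&0\end{pmatrix},\quad \tilde G=\begin{pmatrix}2G&\lambda\xi\\\lambda\xi^T&1+\lambda^2n\end{pmatrix}.$$
Then $\tilde X\succeq0$, $\tilde H=\tilde X-\tilde x_o\tilde x_o^T$ and $\langle\tilde G,\tilde H\rangle=2\Lambda$. Since $\|\xi\|_2^2\le n$,
$$I\preceq\tilde G\preceq(2\Gamma+\lambda\sqrt n+\lambda^2n+1)I,\qquad\tilde G\tilde x_o\in R\times\mathbb R .$$

Apply Theorem 3.9 in $\mathbb R^{n+1}$, with sparsity $s+1$ and subspace $R\times\mathbb R$. It gives $r+4s+2$ vectors $\tilde a$. Write each as a pair $(a,b)\in\mathbb R^n\times\mathbb R$, so that $\tilde a^T\tilde H\tilde a=a^THa+2b\,a^Th$. For the resulting design,
$$\Lambda+\rho\eta\ge\tfrac12E\ge\tfrac16\max\{\|\Psi H\Psi^T\|_F,\ \|\Psi h\|_2\}, \tag{3.8}$$
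and $E>0$ unless $(h,H)=0$. This proves (ii).

*The decoupled model.* Use the $\dim R+4s-3$ vectors of Theorem 3.9 with reference $0$. Add the rows of an orthonormal basis matrix $\Psi_0$ of $R_0$, each with reference $3\lambda\sqrt n$. Let $\eta_0$ be the contribution of the added measurements to $\eta$. Since $R_0\subset R$,
$$6\lambda\sqrt n\,\|\Psi_0h\|_2\le\eta_0+\|\Psi H\Psi^T\|_F\le\eta_0+3E. \tag{3.9}$$
As $|\xi^Th|\le\sqrt n\|\Psi_0h\|_2$ and $\rho\ge1$, we obtain
$$\Lambda+\rho\eta\ge E+\eta_0-\tfrac16(\eta_0+3E)\ge\tfrac12(E+\eta_0). \tag{3.10}$$

Suppose $\Delta\le0$. Then $E=\eta_0=0$, so $H=0$ and $h\in R_0^\perp$. It follows that $\|x\|_1\le\|x_o\|_1$, and hence $h=0$. Therefore
$$m_D\le\dim R+\dim R_0+4s-3 .$$
Taking $R=R_0$ of dimension $r$ gives $2r+4s-3$. Taking $\dim R_0=r_0$, and letting $R$ be the sum of $R_0$ and an optimal $(s,\tau)$-good subspace, gives $r+2r_0+4s-3$. This completes the proof of Theorem 3.1. ∎

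## 4. Recovery from Corrupted Measurements

The constants in Theorem 3.6 and Proposition 3.8 come from compactness, and we make no claim that they are moderate. In this section we show that $O(s)$ further measurements make the anchored designs polynomially conditioned.

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. Let $0<\tau'<\tau$, $\lambda>0$ and $r'=r(n,s,\tau')$. There are designs of size at most $r'+Cs$ for (H) and (C), and at most $2r'+Cs$ for (D), with $\|a_i\|_2^2+b_i^2\le1$, and there is $\rho\le Kn^C$, such that the following holds. For every $x_o\in\Sigma_s$ and every $e\in\mathbb R^m$, each minimizer for the data $c=\mathcal M(x_o,x_ox_o^T)+e$ satisfies*
$$\|\hat x-x_o\|_1+\|\hat X-x_ox_o^T\|_1\le Kn^C\|e\|_1 .$$
*Here $K$ depends only on $\tau,\tau',\lambda$, and the first term is omitted for (H).*

### 4.1. Anchor systems with a polynomial constant

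**Proposition 4.2.** *For $1\le s,d\le n$ there is an anchor system for $(n,s,d)$ of size $d+O(s)$ with $L=O(n^5)$.*

*Proof.* Take $k=2s$ and $m_2=d+4s\le5n$. Let all entries of $U$, $\omega_j$, $\alpha_i$ and $\chi_i$ be independent standard Gaussians.

We use the uniform stability theorem of Candès and Li [2, Theorem 1.3]. If $m_1$ is a sufficiently large absolute multiple of $k$, then with probability at least $3/4$,
$$\|Z\|_F\le \frac{C_1}{m_1}\sum_j|\omega_j^TZ\omega_j|\qquad\text{for all } Z\in\mathcal C_k,$$
where $C_1$ is absolute. To obtain this form, write $Z=X-zz^T$ and regard the measurements of $X$ as noisy measurements of $zz^T$. This gives (A2).

Now consider three families of matrices:

- the $2s\times s$ matrices formed by $s$ columns of $U$;
- the $3s\times2s$ matrices formed by $3s$ of the rows $\alpha_i^T$;
- the $(d+s)\times d$ matrices formed by $d+s$ of the rows $\chi_i^T$.

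There are at most $3(5n)^{3s}$ such matrices, each with at most $2n$ columns and $3n$ rows. In each of them, the distance from a column to the span of the others is distributed as the norm of a standard Gaussian vector in $\mathbb R^{s+1}$. It is at most $t$ with probability at most $t^{s+1}$.

Take $t=(5n)^{-4}$. By a union bound, all these distances exceed $t$ except with probability $6n(5n)^{-s-4}<1/4$. On this event, each matrix $M$ in the three families satisfies $\|My\|_2\ge t\|y\|_\infty$, and hence
$$\|My\|_\infty\ge(5n)^{-5}\|y\|_2 .$$

Let $L\ge(5n)^5$. Then (A1) holds. Fewer than $3s$ indices violate the first inequality in (A3), and fewer than $d+s$ violate the second, so (A3) holds. By Markov's inequality, all the norms are $O(n)$ with probability at least $3/4$. The three events therefore intersect. ∎

### 4.2. Proof of Theorem 4.1

Let $R=R_0$ be $(s,\tau')$-good of dimension $r'$. Since $\|h_S\|_\infty\ge\|h_S\|_1/s$, inequality (2.2) holds with $\gamma=\tau's/(1+\tau's)$. Use the designs of Section 3.4, built from the anchor systems of Proposition 4.2. Below, $P$ denotes a quantity bounded by $Kn^C$, which may change from line to line.

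Fix $x_o$ with support $S$, and let $H_{\rm off}$ be the part of $H$ outside $S\times S$. Take $\zeta$ from Proposition 2.3(ii) for the parameter $\tau'$, and $\xi$ from (2.4). The matrix
$$G=I+\tau'\zeta\zeta^T+(\tau-\tau')\xi\xi^T$$
satisfies (2.3). Since $|\xi_j\xi_l|\le\gamma$ outside $S\times S$,
$$\Delta\ge\Lambda+\rho\eta+(1-\gamma)\big((\tau-\tau')\|H_{\rm off}\|_1+\lambda\|h_{S^c}\|_1\big).$$
The derivations of (3.7)–(3.10) used only (2.3), $\xi\in R_0$ and $\|\xi\|_\infty\le1$. They therefore give
$$\|\Psi H\Psi^T\|_F+\|\Psi h\|_2+\|H_{\rm off}\|_1+\|h_{S^c}\|_1\le P\Delta .$$

For $j\in S$, Proposition 2.3(iii) provides $\xi^j\in R$ with $\|\xi^j\|_\infty\le1$ that agrees with the $j$th coordinate vector on $S$. Expanding $(\xi^j)^Th$ and $(\xi^j)^TH\xi^l$ for $j,l\in S$ gives
$$|h_j|\le\sqrt n\|\Psi h\|_2+\|h_{S^c}\|_1,\qquad|H_{jl}|\le n\|\Psi H\Psi^T\|_F+\|H_{\rm off}\|_1 .$$
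Hence
$$\|h\|_1+\|H\|_1\le P\Delta. \tag{4.1}$$

The penalty $\rho$ and the norms of the pairs $(a_i,b_i)$ are at most $P$. Dividing all pairs by a common factor, and multiplying $\rho$ by its square, leaves $\Delta$ unchanged. We may thus assume $\|a_i\|_2^2+b_i^2\le1$ and $\rho\le P$.

Finally, a minimizer for the noisy data satisfies
$$\theta(\hat x,\hat X)+\rho\|\mathcal M(h,H)-e\|_1\le\theta(x_o,x_ox_o^T)+\rho\|e\|_1 .$$
So $\Delta\le2\rho\|e\|_1$, and (4.1) completes the proof. ∎
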